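\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{The Measurement Distribution Condition Is Equivalent to Optimal Conditioning and to Almost Isometric Embedding into $\ell_1$}
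\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which matrices satisfy the Measurement Distribution Condition (MDC), the non-Lipschitz matrix concentration inequality under which Hand, Leong, and Voroninski proved local convergence of subgradient descent for real phase retrieval. We give two characterizations, with constants that depend on neither the dimension $n\ge 3$ nor the number of measurements $m$. First, the MDC is equivalent to having nearly the smallest possible condition number for phase retrieval: a matrix of norm one whose condition number is within $\delta$ of $\sqrt{\pi/(\pi-2)}$ satisfies the MDC with constant $O(\delta^{1/3})$. Second, up to rescaling rows, the MDC is equivalent to embedding $\ell_2^n$ almost isometrically into $\ell_1^m$: every embedding of distortion $1+\delta$ has an efficiently computable rescaling that satisfies the MDC with constant $O(\delta^{1/2})$. Both exponents are optimal, and the first characterization is false for $n=2$. We also show that the MDC yields its own initializer. As a consequence, subgradient descent stably recovers every signal from any nearly optimally conditioned matrix, and from any suitably rescaled almost isometric embedding into $\ell_1$.
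\end{abstract}

\section{Introduction}

In real phase retrieval one observes
\[
Y:=|Ax_*|+\eta
\]
and seeks the signal $x_*\in\R^n$. Here $A\in\R^{m\times n}$ is a known matrix with rows $a_1,\dots,a_m$, the absolute value is taken in each coordinate, and $\eta$ is noise. Errors are measured by $\dist(x,x_*):=\min(\|x-x_*\|,\|x+x_*\|)$. A standard approach is to run subgradient descent on the Amplitude Flow objective $f(x):=\frac12\||Ax|-Y\|^2$, which succeeds from a good initializer when $A$ is Gaussian and $m/n$ is a large constant \cite{WGE,ZZLC}.

Hand, Leong, and Voroninski \cite{HLV} isolated one deterministic property of $A$ that gives local convergence. Let $A_x:=\diag(\sgn(Ax))A$, where $\sgn(0)=0$. For nonzero $x,y\in\R^n$ at angle $\theta$ and $g\sim\N(0,I_n)$, let
\begin{equation}\label{eq:Phi}
\Phi_{x,y}:=\E\big[\sgn\ip gx\sgn\ip gy\,gg^\T\big]=\frac{\pi-2\theta}{\pi}I_n+\frac{2\sin\theta}{\pi}M_{\hat x\leftrightarrow\hat y}.
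\end{equation}
Here $\hat x:=x/\|x\|$, and $M_{\hat x\leftrightarrow\hat y}$ exchanges $\hat x$ and $\hat y$ and vanishes on the orthogonal complement of their span. The matrix $A$ satisfies the \emph{Measurement Distribution Condition} (MDC) with constant $\epsilon$ if
\[
\epsilon(A):=\sup_{x,y\neq0}\|A_x^\T A_y-\Phi_{x,y}\|\le\epsilon .
\]
This condition is modeled on the Weight Distribution Condition for generative networks \cite{HV}. It is verified for Gaussian matrices in \cite{HLV} by the pseudo-Lipschitz method of \cite{DRZ}. It appears very demanding, since a discontinuous matrix-valued function must match its Gaussian mean at every pair of points. It is therefore natural to ask: \emph{which matrices satisfy the MDC?}

Our answer involves two quantities that were introduced for other reasons. The first is the condition number of the map $x\mapsto|Ax|$,
\[
\beta(A):=\frac{\|A\|}{L(A)},\qquad L(A):=\inf_{x\neq\pm y}\frac{\||Ax|-|Ay|\|}{\dist(x,y)} .
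\]
These Lipschitz constants were studied in \cite{BCMN,BW}. Xia, Xu, and Xu \cite{XXX} proved that $\beta(A)\ge\beta_0:=\sqrt{\pi/(\pi-2)}$ whenever $n\ge2$, and that tall Gaussian matrices approach this bound. They also identified optimal matrices for $n=2$ and odd $m$. Analogous bounds for intensity and low-rank measurements appear in \cite{PHH,SX}. These works determine optimal values and exhibit matrices approaching them, but they do not describe all nearly optimal matrices.

The second quantity is the distortion of $B\in\R^{m\times n}$ as a map from $\ell_2^n$ to $\ell_1^m$,
\[
\kappa(B):=\frac{\max_{\|x\|=1}\|Bx\|_1}{\min_{\|x\|=1}\|Bx\|_1}.
\]
By Dvoretzky's theorem for $\ell_1$, distortion $1+\delta$ is possible with $m=O_\delta(n)$ \cite{FLM}. Explicit and low-randomness constructions are given in \cite{Indyk,IS}. Freeman and Ghoreishi \cite{FG} showed that stable phase retrieval, together with a bound on the row norms, forces the distortion to be bounded. Bounded distortion does not imply phase retrieval: tall random sign matrices have bounded distortion, yet no rescaling of their rows distinguishes $e_1$ from $e_2$.

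In this paper we show that near their optimal values, the three quantities $\epsilon$, $\beta$, and $\kappa$ control one another. Throughout, $C$ denotes an absolute constant. In particular it does not depend on $m$ or $n$.

\begin{theorem}\label{thm:cond}
Let $n\ge3$ and $A\in\R^{m\times n}$.
\begin{enumerate}
\item[(a)] If $\epsilon(A)\le1/10$, then $\beta(A)-\beta_0\le C\epsilon(A)$.
\item[(b)] If $\|A\|=1$, then $\epsilon(A)\le C(\beta(A)-\beta_0)^{1/3}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:emb}
Let $n\ge3$ and $A,B\in\R^{m\times n}$.
\begin{enumerate}
\item[(a)] If $\epsilon(A)\le1/10$, then $\kappa\big(\diag(\|a_1\|,\dots,\|a_m\|)A\big)\le1+4\epsilon(A)$.
\item[(b)] If $\kappa(B)\le1+\delta$ with $0<\delta\le1$, then $\epsilon(DB)\le C\delta^{1/2}$ for a positive diagonal matrix $D$, which can be found by solving a semidefinite program to relative accuracy $\delta$.
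\end{enumerate}
\end{theorem}

\noindent The parts (a) are elementary, and the parts (b) are our main results. Their exponents cannot be improved in any dimension, and Theorem \ref{thm:cond}(b) has no analogue in the plane.

\begin{theorem}\label{thm:sharp}
For every $n\ge3$ and all sufficiently small $\tau>0$ there is a matrix $A$ with $n$ columns such that
\[
\beta(A)\le\beta_0+C\tau^3,\qquad\kappa(A)\le1+C\tau^2,\qquad\epsilon(DA)\ge\tau/13\ \text{ for every diagonal }D.
\]
For $n=2$ there are matrices with $\|A\|=1$, $\epsilon(A)>1/5$, and $\beta(A)$ arbitrarily close to $\beta_0$.
\end{theorem}

The convergence theorem of \cite{HLV} assumes an accurate starting point, which is supplied there by separate results for Gaussian matrices. To use it for the matrices above, we show that the MDC itself provides one. With $z$ uniform on the unit sphere $\Scal^{n-1}$, set
\begin{equation}\label{eq:S}
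S:=\sum_{i=1}^m\E_z\big[\sgn\big(Y_i-\|Y\|\,|\ip{a_i}z|\big)\big]\,a_ia_i^\T .
\end{equation}
Each coefficient is a one-dimensional integral determined by the data.

\begin{theorem}\label{thm:rec}
There is an absolute constant $\epsilon_0>0$ with the following property. Suppose $n\ge3$, $\epsilon(A)\le\epsilon_0$, and $\|\eta\|\le\epsilon_0\|x_*\|$. Let $x_0$ be an eigenvector for the largest eigenvalue of $S$, scaled to have norm $\|Y\|$. Let $x_{t+1}=x_t-\alpha v_t$, where $0<\alpha\le1$ and $v_t$ is any Clarke subgradient of $f$ at $x_t$. Then for all $t\ge0$,
\[
\dist(x_t,x_*)\le(1-\alpha/2)^t\|x_*\|+4\|\eta\| .
\]
\end{theorem}

\noindent By Theorem \ref{thm:cond}, this applies to every matrix of norm one whose condition number is within a small absolute constant of $\beta_0$. By Theorem \ref{thm:emb}, it applies to a rescaling of every embedding whose distortion is within a small absolute constant of $1$.

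We now outline the proofs. The quadratic form $\ip u{A_x^\T A_yu}$ involves only three vectors, so the MDC is a statement about three-dimensional projections of the rows. This is why the dimension does not enter the constants. We compare each projection with the uniform measure on $\Scal^2$, first on smooth functions and then on products of signs.

A nearly optimal condition number forces $\ip{|Ax|}{|Ay|}\approx2/\pi$ for orthonormal $x,y$. Within a single plane this only constrains angular frequencies divisible by four. With a third dimension available, we can rotate $y$ to $-y$ while keeping $x$ fixed, and this recovers the missing frequencies.

An embedding into $\ell_1$ poses a different problem. It controls sums of $1$-homogeneous functions of the projected rows, while the MDC concerns $2$-homogeneous functions. To pass between them we must divide by the length of the whole row, which a fixed projection does not see. We estimate that length using five additional random directions, and we handle atypical rows with a Grothendieck--Pietsch factorization.

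\paragraph{Discussion.} To our knowledge, neither the MDC nor the nearly optimally conditioned matrices had been characterized before. The closest results are those of \cite{XXX} and \cite{FG} described above. Theorem \ref{thm:emb} is also related to stability estimates for the cosine transform \cite{BL,HS}, which recover a whole measure on $\Scal^{n-1}$ with an exponent that tends to zero as $n$ grows. The role played by the row length resembles that of the constant function in the equimeasurability theorem \cite{Rudin}. We borrow the planar averaging argument of \cite{XXX}, the reduction to orthogonal pairs of \cite{AAFG}, and the Gaussian proof of the little Grothendieck theorem (see \cite{Pisier}). The matrix \eqref{eq:S} is a relative of the one-bit spectral estimator of \cite{MR}. A different deterministic condition that covers both initialization and descent for the intensity loss is given in \cite{YY}. We treat only real measurements and do not attempt to optimize the absolute constants.

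\section{Proof Technique}

We first restate the MDC in three dimensions. Let $\sigma$ be the uniform probability measure on $\Scal^2$. For a finite signed measure $\nu$ on $\Scal^2$, put
\[
\Dcal(\nu):=\sup_{x,y,u\in\Scal^2}\Big|\int\sgn\ip vx\,\sgn\ip vy\,\ip vu^2\,d\nu(v)\Big| .
\]
Given a three-dimensional subspace $E\subseteq\R^n$, identify it isometrically with $\R^3$ and let $P$ be the orthogonal projection onto it. Let $\mu_E$ be the measure that places mass $\|v_i\|^2$ at $\hat v_i$ for each $i$ with $v_i:=Pa_i\neq0$. The matrix $A_x^\T A_y-\Phi_{x,y}$ is symmetric and $\E\|Pg\|^2=3$. Hence, for $n\ge3$,
\begin{equation}\label{eq:reduce}
\epsilon(A)=\sup_E\Dcal(\mu_E-3\sigma).
\end{equation}

We bound $\Dcal$ by testing against smooth functions adapted to thin rectangles. In the next definition, $k$ is an absolute integer that is fixed at the start of Section \ref{sec:proofs}.

\begin{definition}
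Call $x,y\in\Scal^2$ \textbf{transversal} if $|\ip xy|\le3/4$. A \textbf{bump} is a function on $\Scal^2$ of the form
\[
\varphi(v)=\Psi\big(v,\ip vx/\tau_1,\ip vy/\tau_2\big),
\]
where $x,y$ are transversal, $\tau_1,\tau_2\in(0,1]$, and the profile $\Psi\in C^\infty(\Scal^2\times\R^2)$ is supported in $\Scal^2\times[-2,2]^2$ and satisfies $\Psi(-v,-s,-t)=\Psi(v,s,t)$. Its width is $\tau:=\min(\tau_1,\tau_2)$. A signed measure $\nu$ satisfies the \textbf{bump condition} with constant $\Delta$ if, for all such data,
\[
\Big|\int\varphi\,d\nu\Big|\le\frac\Delta\tau\,\|\Psi\|_{C^k}.
\]
\end{definition}

\noindent The following lemma accounts for the discontinuity of the signs in both main theorems. It is proved in Section \ref{sec:wedge}.

\begin{lemma}\label{lem:wedge}
Let $\mu$ be a finite positive measure on $\Scal^2$ and let $K\ge0$. If $\mu-K\sigma$ satisfies the bump condition with constant $\Delta>0$, then $\Dcal(\mu-K\sigma)\le C(\sqrt{K\Delta}+\Delta)$.
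\end{lemma}

For Theorem \ref{thm:cond} we need two more results, proved in Section \ref{sec:cond}. The first turns the one-sided information in the condition number into a two-sided estimate. The second shows that this estimate, which concerns a scalar Lipschitz function, already implies the non-Lipschitz matrix inequality.

\begin{lemma}\label{lem:twosided}
Let $n\ge2$, $\|A\|=1$, and $\delta:=1-2/\pi-L(A)^2$. Then $\delta\ge0$, and $\big|\ip{|Ax|}{|Ay|}-2/\pi\big|\le C\delta^{2/3}$ for all orthonormal $x,y$.
\end{lemma}

\begin{proposition}\label{prop:scalar}
Let $n\ge3$. If $\big|\ip{|Ax|}{|Ay|}-2/\pi\big|\le\Delta$ for all orthonormal $x,y$, then $\epsilon(A)\le C(\sqrt\Delta+\Delta)$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:cond}]
For (b), the number $\delta$ of Lemma \ref{lem:twosided} equals $\beta_0^{-2}-\beta(A)^{-2}$, which is at most $\min(1,\beta(A)-\beta_0)$. Apply Proposition \ref{prop:scalar} with $\Delta=C\delta^{2/3}$.

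For (a), we use the formula
\begin{equation}\label{eq:orth}
L(A)^2=\min\big\{\||Ax|-|Ay|\|^2:\ x\perp y,\ \|x\|^2+\|y\|^2=1\big\}
\end{equation}
from \cite{AAFG}. To verify it, note that $||s|-|t||=\min(|s-t|,|s+t|)$. Hence the ratio defining $L(A)$ does not increase if we change $x,y$ by normalizing both $x-y$ and $x+y$ to unit length, and this produces a pair as in \eqref{eq:orth}.

Write $\epsilon=\epsilon(A)$. Since $\ip{|Ax|}{|Ay|}=\ip x{A_x^\T A_yy}$, we have
\begin{equation}\label{eq:kernel}
\big|\ip{|Ax|}{|Ay|}-\ip x{\Phi_{x,y}y}\big|\le\epsilon\|x\|\|y\|\qquad\text{for all }x,y\neq0.
\end{equation}
Taking $x=y$ gives $\|A^\T A-I_n\|\le\epsilon$. For a pair as in \eqref{eq:orth}, we get $2\ip{|Ax|}{|Ay|}\le2/\pi+\epsilon$. Thus $\|A\|^2\le1+\epsilon$ and $L(A)^2\ge1-2/\pi-2\epsilon$, which proves (a).
\end{proof}

For Theorem \ref{thm:emb}, let $c_n:=\E\|g\|/\sqrt n$, so that $\sqrt{2/\pi}\le c_n\le1$. The main step is the next result, proved in Section \ref{sec:emb}.

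\begin{proposition}\label{prop:factor}
Let $n\ge3$ and $0<\delta\le1$. Suppose $A$ has no zero rows and $\|A\|\le1$. Suppose $w\in(0,\infty)^m$ satisfies $\|w\|^2\le1+\delta$ and
\begin{equation}\label{eq:l1}
\Big|\sum_{i=1}^mw_i|\ip{a_i}x|-c_n^{-1}\E|\ip gx|\Big|\le\delta\|x\|\qquad\text{for all }x\in\R^n.
\end{equation}
Then $\epsilon(A)\le C\sqrt\delta$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:emb}]
For (a), fix a unit vector $x$ and average \eqref{eq:kernel} over $y=g$. This gives
\[
\Big|\sqrt{2/\pi}\sum_i\|a_i\|\,|\ip{a_i}x|-\E\ip x{\Phi_{x,g}g}\Big|\le\epsilon(A)\,\E\|g\| .
\]
The expectation on the left does not depend on $x$. It is at least $\frac2\pi\E\|g\|$, because $\frac{\pi-2\theta}\pi\cos\theta+\frac2\pi\sin\theta$ is minimized on $[0,\pi]$ at $\theta=\pi/2$. So the distortion is at most $(2/\pi+\epsilon(A))/(2/\pi-\epsilon(A))\le1+4\epsilon(A)$.

For (b), we may discard zero rows. Let $\omega$ be feasible, and optimal up to a factor $1+\delta$, for the program
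\begin{equation}\label{eq:sdp}
\min\Big\{\sum_i\omega_i:\ \diag(\omega)\succeq BB^\T\Big\}.
\end{equation}
Set $w_i:=\sqrt{\omega_i}>0$, $D:=\diag(w)^{-1}$, and $A:=DB$. Feasibility gives $\|A\|\le1$. Multiplying $B$ and $w$ by the same scalar does not change $A$, so we may assume
\[
(1-\delta)\sqrt{2/\pi}\,\|x\|\le c_n\|Bx\|_1\le\sqrt{2/\pi}\,\|x\|\qquad\text{for all }x.
\]
Then \eqref{eq:l1} holds. By Proposition \ref{prop:factor}, it remains to show that the value of \eqref{eq:sdp} is at most $1$.

By semidefinite duality, this value is the maximum of $\|B^\T U\|_F^2$ over $m\times m$ matrices $U$ with unit rows. Given $U$, choose $V$ with $\|V\|_F=1$ and $\|B^\T U\|_F=\ip{BV}U$. The matrix $\Sigma:=VV^\T$ has trace one. If $b_i$ are the rows of $B$, then
\[
\|B^\T U\|_F\le\sum_i\sqrt{b_i^\T\Sigma b_i}=\sqrt{\pi/2}\;\E\|B\Sigma^{1/2}g\|_1\le c_n^{-1}\,\E\sqrt{g^\T\Sigma g}\le1 .
\]
The last inequality holds because $\Sigma\mapsto\E\sqrt{g^\T\Sigma g}$ is concave and invariant under orthogonal conjugation, so it is maximized at $I_n/n$.
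\end{proof}

Theorem \ref{thm:emb} preserves the number of rows and is algorithmic in both directions. It therefore transfers constructions between the two problems.

\begin{corollary}
Fix $\epsilon,\gamma\in(0,1)$. Matrices with $\epsilon(A)\le\epsilon$ and $\beta(A)\le\beta_0+\epsilon$ can be constructed in time polynomial in $n$, either deterministically with $m=n^{1+o(1)}$, or with probability at least $0.98$ from $O(n^\gamma)$ random bits with $m=O(n)$. Moreover, deterministic polynomial-time constructions with $m=O(n)$ exist for every fixed positive MDC constant if and only if they exist for every fixed distortion greater than $1$.
\end{corollary}

\begin{proof}
For each fixed $\delta>0$, matrices with $\kappa(B)\le1+\delta$ are constructed with the first set of parameters in \cite{Indyk} and with the second in \cite[Theorem 1]{IS}. Apply Theorems \ref{thm:emb}(b) and \ref{thm:cond}(a). The last assertion follows from the two parts of Theorem \ref{thm:emb}. For finite precision, round $B$ before rescaling it and then round only the positive scaling factors, which changes no signs.
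\end{proof}

\section{Proofs}\label{sec:proofs}

Absolute constants $C$ may change from line to line. We write $|\nu|$ for the total variation measure of $\nu$ and $t_+:=\max(t,0)$. Fix a smooth even function $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$, vanishes outside $[-2,2]$, and is nonincreasing on $[0,\infty)$. Homogeneous functions are understood to be positively homogeneous and to vanish at the origin.

We use the classical inversion of the cosine and hemispherical transforms, only in bounded dimension.

\begin{lemma}[{\cite[Chapter 3]{Groemer}, \cite{Rubin}}]\label{lem:inv}
There is an absolute integer $k_0$ such that the following holds for $3\le d\le10$ and $G\in C^\infty(\R^d\setminus\{0\})$. If $G$ is even and $1$-homogeneous, respectively odd and $0$-homogeneous, then
\[
G(b)=\int_{\Scal^{d-1}}|\ip b\xi|\,\rho(\xi)\,d\xi,\qquad\text{respectively}\qquad G(b)=\int_{\Scal^{d-1}}\sgn\ip b\xi\,\rho(\xi)\,d\xi,
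\]
for a function $\rho$ with $\|\rho\|_{L^1}\le C\|G\|_{C^{k_0}(\Scal^{d-1})}$.
\end{lemma}

\noindent Indeed, these transforms multiply spherical harmonics of even, respectively odd, degree $\ell$ by nonzero numbers of order $(1+\ell)^{-(d+2)/2}$, respectively $\ell^{-d/2}$. Dividing the expansion of $G$ by these numbers gives $\rho\in L^2$. We take $k:=k_0+2$ in the definition of the bump condition.

\subsection{From Bumps to Signs}\label{sec:wedge}

The proof smooths each sign at a scale that becomes coarser near the points where the two discontinuities cross. This avoids a logarithmic loss.

\begin{proof}[Proof of Lemma \ref{lem:wedge}]
Let $\nu:=\mu-K\sigma$. The constant function $1$ is a bump of width $1$, so $|\nu|(\Scal^2)\le2K+C\Delta$. This settles the case $K\le\Delta$. Otherwise choose the integer $J\ge0$ with $2^J\le\sqrt{K/\Delta}<2^{J+1}$. Then $\Delta2^J$ and $K2^{-J}$ are both at most $2\sqrt{K\Delta}$.

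Fix $x,y,u\in\Scal^2$ and write $s=\ip vx$, $t=\ip vy$, and $q=\ip vu^2$. First suppose $x,y$ are transversal. For integers $j,l\ge0$, let $\Pi_{j,l}:=\{|s|\le2^{-j},\,|t|\le2^{-l}\}$. The bump $\chi(2^js)\chi(2^lt)$ dominates the indicator of $\Pi_{j,l}$, and by transversality its $\sigma$-integral is at most $C2^{-j-l}$. Since $\mu$ is positive,
\begin{equation}\label{eq:box}
|\nu|(\Pi_{j,l})\le\mu(\Pi_{j,l})+K\sigma(\Pi_{j,l})\le C\big(K2^{-j-l}+\Delta2^{\max(j,l)}\big).
\end{equation}

Let $\Theta$ be a smooth, odd, nondecreasing function with $\Theta(s)=\sgn s$ for $|s|\ge1/2$. Define
\[
\psi_0:=\Theta\chi,\qquad\psi_j(s):=\Theta(2^js)-\Theta(2^{j-1}s)\quad(j\ge1),\qquad r_j(s):=\sgn s-\Theta(2^js).
\]
On $[-1,1]$ we have $\sgn=\psi_0+\dots+\psi_j+r_j$, and both $|\psi_j|$ and $|r_j|$ are at most $\one_{\{|s|\le2^{-j}\}}$. Each product $q\,\psi_j(s)\psi_l(t)$ is a bump with $\tau_1=2^{-j}$, $\tau_2=2^{-l}$, and a profile of bounded $C^k$ norm. Hence
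\begin{equation}\label{eq:piece}
\Big|\int q\,\psi_j(s)\psi_l(t)\,d\nu\Big|\le C\Delta2^{\max(j,l)}.
\end{equation}

Put $N:=\lfloor2J/3\rfloor$ and decompose
\[
\sgn s\,\sgn t=\sum_{j,l\le N}\psi_j(s)\psi_l(t)+\sum_{l\le N}r_N(s)\psi_l(t)+\sum_{j\le N}\psi_j(s)r_N(t)+r_N(s)r_N(t).
\]
We integrate each part against $q\,d\nu$. By \eqref{eq:piece}, the first contributes at most $C\Delta(N+1)2^N\le C\Delta2^J$. By \eqref{eq:box}, the last contributes at most $C(K2^{-2N}+\Delta2^N)\le C\sqrt{K\Delta}$.

For the second part, let $J_l:=J-\lfloor l/2\rfloor$, which is at least $N$ when $l\le N$. Write $r_N=\sum_{N<j\le J_l}\psi_j+r_{J_l}$. By \eqref{eq:box} and \eqref{eq:piece}, the $l$-th term contributes at most
\[
C\big(\Delta2^{J_l}+K2^{-J_l-l}\big)\le C2^{-l/2}\sqrt{K\Delta},
\]
which is summable in $l$. The third part is symmetric to the second. This proves the bound for transversal pairs.

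For the remaining pairs we may assume $\ip xy>3/4$, after replacing $y$ by $-y$ if necessary. We use the identity
\[
\sgn s\,\sgn t=1-\one_{\{s=t=0\}}-\sgn(s-t)(\sgn s-\sgn t).
\]
The first term contributes at most $C\Delta$, since $q$ is a bump of width $1$. The second contributes at most $C\sqrt{K\Delta}$, since \eqref{eq:box} with $(j,l)=(J,0)$ bounds the $|\nu|$-measure of every great circle. The third vanishes if $x=y$. Otherwise $z:=(x-y)/\|x-y\|$ satisfies $|\ip zx|=|\ip zy|=\|x-y\|/2<3/4$, and we apply the transversal case to $(z,x)$ and $(z,y)$.
\end{proof}

\subsection{Nearly Optimally Conditioned Matrices Satisfy the MDC}\label{sec:cond}

\begin{proof}[Proof of Lemma \ref{lem:twosided}]
Fix a plane, and let $(r_i,t_i)$ be polar coordinates for the projection of $a_i$ onto it. Then $T:=\sum_ir_i^2\le2$. For the orthonormal pair $x,y$ at angles $\theta$ and $\theta+\pi/2$, we have
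\[
F(\theta):=\ip{|Ax|}{|Ay|}=\frac12\sum_ir_i^2\,|\sin2(t_i-\theta)|,\qquad T-2F(\theta)=\||Ax|-|Ay|\|^2\ge2L(A)^2 .
\]
Thus $\omega:=T/2-L(A)^2-F$ takes values in $[0,1]$. The function $F$ has period $\pi/2$ and mean $T/\pi$, so $\omega$ has mean $\delta-(1-2/\pi)(1-T/2)$. It follows that $0\le1-T/2\le3\delta$ and that the mean of $\omega$ is at most $\delta$.

In the sense of distributions, $F''\ge-4F\ge-4$, so $\omega''\le4$. At a point of differentiability we therefore have $0\le\omega(\theta+s)\le\omega(\theta)+s\omega'(\theta)+2s^2$ for all $s$. This gives $(\omega')^2\le8\omega$, so $\sqrt\omega$ is $\sqrt2$-Lipschitz. If $M:=\max\omega$, then $\omega\ge M/4$ on an interval of length $\sqrt{M/2}$. Comparing with the mean gives $M\le C\delta^{2/3}$. The lemma follows because $F-2/\pi=(T/2-1)+\delta-\omega$.
\end{proof}

\subsubsection{Proof of Proposition \ref{prop:scalar}}

Identify orthonormal pairs in $\R^3$ with $SO(3)$, and use the metric in which a rotation at unit angular velocity has unit speed. For a signed measure $\nu$ on $\Scal^2$, define
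\begin{align*}
F_\nu(x,y)&:=\int|\ip vx\ip vy|\,d\nu(v)\qquad\text{for orthonormal }x,y,\\
H(\nu)&:=\sup_{u\in\Scal^2,\ \xi\in\R^3}\Big|\int\sgn\ip v\xi\,\ip vu|\ip vu|\,d\nu(v)\Big| .
\end{align*}
The hypothesis says that $\|F_\nu\|_\infty\le\Delta$ for $\nu=\mu_E-3\sigma$ and every $E$. By \eqref{eq:reduce} and Lemma \ref{lem:wedge}, it suffices to show that every finite signed measure $\nu$ satisfies the bump condition with constant $C\|F_\nu\|_\infty$. We do this in three steps.

\paragraph{Step 1: Recovering the planar marginals.} This is where the third dimension is used.

\begin{lemma}\label{lem:H}
If $\nu$ has a smooth density, then $H(\nu)\le\pi\|F_\nu\|_\infty+2\pi\Lip(F_\nu)$.
\end{lemma}

\begin{proof}
For orthonormal $x,y$, let $N(x,y):=\int\sgn\ip vx\,\ip vy|\ip vy|\,d\nu$. Let $y_t$ be $y$ rotated by the angle $t$ about the axis $x$, and let $z_t:=\frac d{dt}y_t$. The vectors $x,y_t,z_t$ are orthonormal. Since $\nu$ gives no mass to great circles, we may differentiate under the integral to get
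\[
\frac d{dt}N(x,y_t)=2\int\sgn\ip vx\,\ip v{z_t}\,|\ip v{y_t}|\,d\nu=2\,\frac d{ds}\Big|_{s=0}F_\nu(x\cos s+z_t\sin s,\;y_t).
\]
The right side is at most $2\Lip(F_\nu)$ in absolute value. Also $N(x,y_\pi)=N(x,-y)=-N(x,y)$. Integrating over $t\in[0,\pi]$ gives $\|N\|_\infty\le\pi\Lip(F_\nu)$.

Now fix $u,\xi$ and a plane containing both. Let $(r,t)$ be polar coordinates for the projection of $v$ onto this plane. The image of $r^2d\nu$ under the map $v\mapsto t\bmod\pi$ has a continuous $\pi$-periodic density $p$. Write $N(\theta)$ and $F(\theta)$ for the values of $N$ and $F_\nu$ when $y$ has angle $\theta$ and $x$ has angle $\theta+\pi/2$. Then
\[
N(\theta)=\int_\theta^{\theta+\pi}\cos(t-\theta)|\cos(t-\theta)|\,p(t)\,dt,\qquad
F(\theta)=\int_\theta^{\theta+\pi}\sin(t-\theta)|\cos(t-\theta)|\,p(t)\,dt .
\]
Differentiating the first formula gives $N'=2F-2p$, that is, $p=F-N'/2$.

The integrand in the definition of $H(\nu)$ equals $r^2b(t)$, where $b$ is $\pi$-periodic, is bounded by $1$, and has variation at most $4$ over a period. Integration by parts yields $|\int_0^\pi bp\,dt|\le\pi\|F_\nu\|_\infty+2\|N\|_\infty$.
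\end{proof}

\paragraph{Step 2: Testing against bumps.} The next bound does not depend on the width of the bump.

\begin{lemma}\label{lem:bumpH}
If $\varphi$ is a bump with profile $\Psi$, then $|\int\varphi\,d\nu|\le C\|\Psi\|_{C^{k_0}}H(\nu)$.
\end{lemma}

\begin{proof}
The sets $\{|\ip v{e_j}|>1/2\}$ for $j=1,2,3$ cover $\Scal^2$. Take a smooth even partition of unity subordinate to this cover, and divide its $j$-th member by $\ip v{e_j}|\ip v{e_j}|$. This gives smooth odd functions $\zeta_j$ with $\sum_j\ip v{e_j}|\ip v{e_j}|\,\zeta_j(v)=1$. On $\R^3\times\R^2$ define
\[
G_j(v,s,t):=\zeta_j(\hat v)\,\Psi\big(\hat v,s/\|v\|,t/\|v\|\big),
\]
with value $0$ when $v=0$. This function is odd and $0$-homogeneous. It is supported in the cone $|s|,|t|\le2\|v\|$, so it is smooth away from the origin and $\|G_j\|_{C^{k_0}(\Scal^4)}\le C\|\Psi\|_{C^{k_0}}$.

Let $Tv:=(v,\ip vx/\tau_1,\ip vy/\tau_2)$. By Lemma \ref{lem:inv}, for $v\in\Scal^2$,
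\[
\varphi(v)=\sum_{j=1}^3\ip v{e_j}|\ip v{e_j}|\,G_j(Tv)=\sum_{j=1}^3\int_{\Scal^4}\sgn\ip v{T^\T\xi}\,\ip v{e_j}|\ip v{e_j}|\,\rho_j(\xi)\,d\xi,
\]
where $\|\rho_j\|_{L^1}\le C\|\Psi\|_{C^{k_0}}$. Integrate against $\nu$.
\end{proof}

\paragraph{Step 3: Smoothing.} Let $X_1,X_2,X_3$ be the infinitesimal rotations about the coordinate axes, and let $\Lcal:=\sum_jX_j^2$. These operators act on functions on $\Scal^2$ and on functions of orthonormal pairs. In both cases the heat semigroup $P_t:=e^{t\Lcal}$ averages over the same random rotation, namely Brownian motion on $SO(3)$ at time $t$. Its law is invariant under inversion.

For $t>0$ define $\nu_t$ by $\int\varphi\,d\nu_t=\int P_t\varphi\,d\nu$. Then $\nu_t$ has a smooth density, and $F_{\nu_t}=P_tF_\nu$. Each $X_j$ commutes with $\Lcal$, so Jensen's inequality gives the standard gradient estimate \cite{BGL}
\[
P_t(F^2)-(P_tF)^2=2\int_0^tP_s\big(|\nabla P_{t-s}F|^2\big)\,ds\ge2t\,|\nabla P_tF|^2 .
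\]
Hence $\Lip(F_{\nu_t})\le\|F_\nu\|_\infty/\sqrt{2t}$, and Lemma \ref{lem:H} gives
\begin{equation}\label{eq:Ht}
H(\nu_t)\le C(1+t^{-1/2})\|F_\nu\|_\infty .
\end{equation}

Let $\varphi$ be a bump of width $\tau$ with profile $\Psi$. By the chain rule, $\tau X_j\varphi$ is a bump with the same $x,y,\tau_1,\tau_2$. Its profile is a combination of first derivatives of $\Psi$ whose coefficients are smooth, with bounds independent of these parameters. Therefore $\tilde\varphi:=\varphi-\tau^2\Lcal\varphi$ is a bump whose profile has $C^{k_0}$ norm at most $C\|\Psi\|_{C^k}$. Since $\varphi=\int_0^\infty e^{-s}P_{s\tau^2}\tilde\varphi\,ds$, Lemma \ref{lem:bumpH} and \eqref{eq:Ht} give
\[
\Big|\int\varphi\,d\nu\Big|\le C\|\Psi\|_{C^k}\int_0^\infty e^{-s}H(\nu_{s\tau^2})\,ds\le\frac{C\|F_\nu\|_\infty}\tau\,\|\Psi\|_{C^k}.
\]
This is the required bump condition, and Proposition \ref{prop:scalar} follows. \qed

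\subsection{Rescaled Embeddings Satisfy the MDC}\label{sec:emb}

Here we prove Proposition \ref{prop:factor}. Let $h(a):=\|a\|/\sqrt n$ and $h_i:=h(a_i)$. Since $\|A\|\le1$, we have $\sum_ih_i^2\le1$. Averaging \eqref{eq:l1} over $x\sim\N(0,I_n/n)$ gives $\sum_iw_ih_i\ge1-\sqrt{\pi/2}\,\delta$. Hence
\begin{equation}\label{eq:wh}
\sum_i(w_i-h_i)^2\le4\delta .
\end{equation}
Next, let $3\le d\le10$, let $G\in C^\infty(\R^d\setminus\{0\})$ be even and $1$-homogeneous, and let $T:\R^n\to\R^d$ be any linear map. Lemma \ref{lem:inv} and \eqref{eq:l1}, applied with $x=T^\T\xi$, show that
\begin{equation}\label{eq:transfer}
\Big|\sum_iw_iG(Ta_i)-c_n^{-1}\E\,G(Tg)\Big|\le C\delta\,\|T\|\,\|G\|_{C^{k_0}(\Scal^{d-1})}.
\end{equation}
Fix a three-dimensional subspace $E$ with projection $P$, and write $v_i=Pa_i$. By \eqref{eq:reduce}, we must prove $\Dcal(\mu_E-3\sigma)\le C\sqrt\delta$.

\paragraph{Step 1: Estimating row lengths.} Let $Z\in\R^{5\times n}$ have i.i.d.\ $\N(0,1/n)$ entries, independent of $g$. Then $\E\|Z\|\le\sqrt5$. For fixed $a$, the vector $Za$ has the law of $h(a)\gamma$, where $\gamma\sim\N(0,I_5)$. Define
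\[
c_*:=\E\|\gamma\|^{-1},\qquad r(a):=\frac{\|Pa\|}{\|Za\|},\qquad r_i:=r(a_i).
\]
The random variables $h(g)$, $\|Pg\|/h(g)$, and $Zg/h(g)$ are independent, and $\E h(g)=c_n$. For $1\le p\le4$, this gives
\begin{equation}\label{eq:moments}
c_n^{-1}\,\E\big[\|Pg\|\,r(g)^p\big]=\frac{\E\|Pg\|^{p+1}}{\E\,h(g)^{p+1}}\;\E\|\gamma\|^{-p}\le C .
\end{equation}
Here we used that $\E h(g)^{p+1}\ge1$ and that $\E\|\gamma\|^{-4}$ is finite in dimension five. For $p=1$, the quantity in \eqref{eq:moments} equals $3c_*$.

\paragraph{Step 2: Comparison at each scale.} Let $\vartheta(r):=\chi(r)-\chi(2r)$ for $r\ge0$. This function is nonnegative and supported in $[1/2,2]$. For $R\in2^{\mathbb Z}$, let $\mu_R$ be the positive measure on $\Scal^2$ that places the mass
\[
c_*^{-1}w_i\,\E_Z\big[\|v_i\|\,r_i\,\vartheta(r_i/R)\big]
\]
at $\hat v_i$ for each $i$ with $v_i\neq0$. Its Gaussian counterpart has total mass
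\[
K_R:=c_*^{-1}c_n^{-1}\,\E\big[\|Pg\|\,r(g)\,\vartheta(r(g)/R)\big].
\]
By \eqref{eq:moments} with $p=1$ and $p=4$,
\begin{equation}\label{eq:KR}
\sum_RK_R=3,\qquad K_R\le C\min(1,R^{-3}).
\end{equation}

\begin{lemma}\label{lem:scale}
The measure $\mu_R-K_R\sigma$ satisfies the bump condition with constant $C\delta R(1+R)$.
\end{lemma}

\begin{proof}
Let $\varphi$ be a bump with data $x,y,\tau_1,\tau_2,\Psi$. On $\R^3\times\R^2\times\R^5$ define
\[
G(v,s,t,z):=\frac{\|v\|^2}{\|z\|}\,\vartheta\Big(\frac{\|v\|}{\|z\|}\Big)\,\Psi\Big(\hat v,\frac s{\|v\|},\frac t{\|v\|}\Big),
\]
with value $0$ if $v=0$ or $z=0$. This function is even and $1$-homogeneous. On its support, $\|v\|$ and $\|z\|$ are comparable and $|s|,|t|\le2\|v\|$. It is therefore smooth away from the origin, with $\|G\|_{C^{k_0}(\Scal^9)}\le C\|\Psi\|_{C^{k_0}}$. Let
\[
Ta:=\big(Pa,\ \ip{Pa}x/\tau_1,\ \ip{Pa}y/\tau_2,\ RZa\big).
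\]
Then $\E_Z\|T\|\le C(1+R)/\tau$ and
\[
R\,G(Ta)=\|Pa\|\,r(a)\,\vartheta(r(a)/R)\,\varphi(\widehat{Pa}).
\]
Multiply \eqref{eq:transfer} by $R/c_*$ and average over $Z$. The sum becomes $\int\varphi\,d\mu_R$. The Gaussian term becomes $K_R\int\varphi\,d\sigma$, because $\widehat{Pg}$ is uniform on $\Scal^2$ and independent of $(\|Pg\|,\|Zg\|)$.
\end{proof}

Let $R_0$ be the power of two in $[\delta^{-1/4},2\delta^{-1/4})$, and set $\mu':=\sum_{R\le R_0}\mu_R$. Lemmas \ref{lem:wedge} and \ref{lem:scale} together with \eqref{eq:KR} give
\begin{equation}\label{eq:muprime}
\Dcal(\mu'-3\sigma)\le C\sum_{R\le R_0}\Big(\sqrt\delta\,\min(R^{1/2},R^{-1/2})+\delta R(1+R)\Big)+\sum_{R>R_0}K_R\le C\sqrt\delta .
\end{equation}

\paragraph{Step 3: Removing the weights.} It remains to show that $\mu'$ is close to $\mu_E$ in total variation. The sum over $R$ telescopes, so $\mu'$ places the mass $w_iq_i\|v_i\|^2$ at $\hat v_i$, where
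\[
q_i:=c_*^{-1}\,\E_Z\Big[\frac{\chi(r_i/R_0)}{\|Za_i\|}\Big]\le\frac1{h_i}.
\]
Apply \eqref{eq:muprime} with $x=y=u$ running through an orthonormal basis of $E$. This gives $\mu'(\Scal^2)\ge3-C\sqrt\delta$. On the other hand, $\|A\|\le1$ gives $\mu_E(\Scal^2)\le3$. Using $w_iq_i-1\le(w_i-h_i)q_i$, then the Cauchy--Schwarz inequality and \eqref{eq:wh}, we obtain
\begin{align}
|\mu_E-\mu'|(\Scal^2)&\le\sum_i(1-w_iq_i)\|v_i\|^2+2\sum_i(w_iq_i-1)_+\|v_i\|^2\nonumber\\
&\le C\sqrt\delta+4\sqrt\delta\,\Big(\sum_{i:\,w_i>h_i}q_i^2\|v_i\|^4\Big)^{1/2}.\label{eq:tv}
\end{align}

To bound the last sum, apply the Cauchy--Schwarz inequality in $Z$:
\[
q_i^2\|v_i\|^4\le c_*^{-2}\,\|v_i\|^4\;\E\|Za_i\|\;\E\Big[\frac{\chi(r_i/R_0)}{\|Za_i\|^3}\Big]\le Ch_i\,\E\big[\|v_i\|\,r_i^3\,\chi(r_i/R_0)\big].
\]
The function $G_0(v,z):=\|v\|^4\|z\|^{-3}\chi(\|v\|/\|z\|)$, with value $0$ when $z=0$, is even, $1$-homogeneous, and smooth on $\R^8\setminus\{0\}$. It satisfies $R_0^3\,G_0(Pa,R_0Za)=\|Pa\|\,r(a)^3\chi(r(a)/R_0)$. So \eqref{eq:transfer}, averaged over $Z$, and \eqref{eq:moments} with $p=3$ give
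\[
\sum_{i:\,w_i>h_i}q_i^2\|v_i\|^4\le C\sum_iw_i\,\E\big[\|v_i\|\,r_i^3\,\chi(r_i/R_0)\big]\le C+C\delta R_0^3(1+R_0)\le C .
\]
Combining this with \eqref{eq:muprime} and \eqref{eq:tv} shows that $\Dcal(\mu_E-3\sigma)\le C\sqrt\delta$. This proves Proposition \ref{prop:factor}. \qed

\subsection{Optimality of the Exponents}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
In both examples, the rows of $A$ are $m$ independent copies of $a/\sqrt m$ for a random vector $a$, and we let $m\to\infty$ with $n$ fixed. By the uniform law of large numbers on compact sets and \eqref{eq:orth}, the quantities $\|A\|$, $L(A)$, and $\kappa(A)$ converge almost surely to their population values.

Let $n\ge3$, and let $a$ be $g$ with its first coordinate replaced by $0$ on the event $\Omega:=\{|g_1|\le\tau|g_2|\}$. By symmetry, $\E[g\mid a]=a$. Also $\E[|g_1|^p\one_\Omega]\le C\tau^{p+1}$ for $p=1,2$. Hence
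\[
\big|\E|\ip ax|-\E|\ip gx|\big|\le C\tau^2\|x\|,\qquad(1-C\tau^3)\|x\|^2\le\E\ip ax^2\le\|x\|^2 .
\]
The first estimate gives the bound on $\kappa(A)$ for large $m$. For the condition number, write
\[
(|s|-|t|)^2=2s^2+2t^2-(|s|+|t|)^2 .
\]
The function $(|s|+|t|)^2$ is convex. So for $x,y$ as in \eqref{eq:orth}, the conditional Jensen inequality gives
\[
\E\big(|\ip ax|-|\ip ay|\big)^2\ge\E\big(|\ip gx|-|\ip gy|\big)^2-C\tau^3\ge1-2/\pi-C\tau^3 .
\]
Thus $\beta(A)\le\beta_0+C\tau^3$ for small $\tau$ and large $m$.

Now take $x=e_1+\frac\tau2e_2$ and $y=e_1+\tau e_2$. Their angle $\theta$ is at least $\tau/4$. Either $\ip a{e_1}=0$ or $|\ip a{e_1}|>\tau|\ip a{e_2}|$, and in both cases $\sgn\ip ax=\sgn\ip ay$. Hence $(DA)_x=(DA)_y$ for every diagonal $D$, and
\[
2\epsilon(DA)\ge\ip{e_3}{(\Phi_{x,x}-\Phi_{x,y})e_3}=2\theta/\pi\ge\tau/(2\pi).
\]

For $n=2$, let $a=\sqrt2(\cos t,\sin t)$, where $t$ has density $(1+\sin6t)/(2\pi)$ on $[0,2\pi]$. For $x\perp y$, the function $t\mapsto(|\ip ax|-|\ip ay|)^2$ contains only the frequencies $\pm2$ and multiples of $4$. Its expectation is therefore the same as for uniform $t$, so $\|A\|\to1$ and $\beta(A)\to\beta_0$. However, the trace of $A_{e_1}^\T A_{e_2}$ tends to $2\,\E\sgn(\sin2t)=4/(3\pi)$, while $\Phi_{e_1,e_2}$ has trace zero. Hence $\liminf\epsilon(A/\|A\|)\ge2/(3\pi)>1/5$.
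\end{proof}

\subsection{The MDC Provides an Initializer}

\begin{proof}[Proof of Theorem \ref{thm:rec}]
We use \cite[Theorem 2]{HLV}, which states the following. If $\epsilon(A)\le10^{-3}$, $\|\eta\|\le\frac14\cdot10^{-3}\|x_*\|$, $0<\alpha\le1$, and $\dist(x_0,x_*)\le10^{-3}\|x_*\|$, then $\dist(x_t,x_*)\le(1-\alpha/2)^t\dist(x_0,x_*)+4\|\eta\|$. The case $x_*=0$ is trivial, so by scaling assume $\|x_*\|=1$. It suffices to prove that $\dist(x_0,x_*)\le C\epsilon^{2/3}$ whenever $\epsilon(A)\le\epsilon$ and $\|\eta\|\le\epsilon$ with $0<\epsilon\le1/10$.

Since $\sgn(|s|-|t|)=\sgn(s+t)\sgn(s-t)$, we have
\[
S_0:=\sum_i\E_z\big[\sgn\big(|\ip{a_i}{x_*}|-|\ip{a_i}z|\big)\big]a_ia_i^\T=\E_z\big[A_{x_*+z}^\T A_{x_*-z}\big].
\]
The vectors $x_*+z$ and $x_*-z$ are orthogonal. If $\theta$ is the angle between $x_*$ and $z$, then \eqref{eq:Phi} and the MDC show that $\|S_0-\bar S\|\le\epsilon$, where
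\[
\bar S:=\E_z\Phi_{x_*+z,\,x_*-z}=\frac2\pi\,\E_z\Big[\frac{x_*x_*^\T-zz^\T}{\sin\theta}\Big].
\]
This matrix has trace zero and commutes with all orthogonal maps that fix $x_*$. So $x_*$ is an eigenvector with eigenvalue $\frac2\pi\E\sin\theta\ge\frac2\pi(1-\frac1n)>\frac13$, and the other eigenvalues are equal and negative.

We now compare $S$ with $S_0$. We have $|\|Y\|-1|\le2\epsilon$. For fixed $z$, the arguments of the signs in $S$ and $S_0$ differ by the entries of $\eta':=\eta+(1-\|Y\|)|Az|$, and $\|\eta'\|\le4\epsilon$. The $i$-th signs can differ only if $|\ip{a_i}w|\le|\eta_i'|$ for one of the two vectors $w=x_*\pm z$. For such $w$, a unit vector $u$, and $\lambda>0$,
\[
\sum_i\ip{a_i}u^2\,\one_{\{|\ip{a_i}w|\le|\eta_i'|\}}\le\frac{\|\eta'\|^2}{\lambda^2}+\sum_i\ip{a_i}u^2\,\one_{\{|\ip{a_i}w|\le\lambda|\ip{a_i}u|\}} .
\]
We claim that the last sum is at most $2\epsilon+4\lambda/\|w\|$. If $\|w\|<2\lambda$, this follows from $\|Au\|^2\le2$. Otherwise, the sum is at most $\ip u{(A^\T A-A_{w+\lambda u}^\T A_{w-\lambda u})u}$. The angle between $w+\lambda u$ and $w-\lambda u$ is at most $\pi\lambda/\|w\|$, so $\|I_n-\Phi_{w+\lambda u,\,w-\lambda u}\|\le4\lambda/\|w\|$, and the MDC gives the claim.

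For $n\ge3$ the function $w\mapsto\|w\|^{-1}$ is superharmonic, so $\E_z\|x_*\pm z\|^{-1}\le1$. Taking $\lambda=\epsilon^{2/3}$ and averaging over $z$ gives $\|S-S_0\|\le C\epsilon^{2/3}$. By the Davis--Kahan theorem, a unit eigenvector for the largest eigenvalue of $S$ is within $C\epsilon^{2/3}$ of $\pm x_*$. Since $|\|Y\|-1|\le2\epsilon$, the same holds for $x_0$.
\end{proof}

\end{document}
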